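# Word-of-mouth learning with a continuum of states

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Banerjee and Fudenberg's model of rational word-of-mouth learning about two alternatives when the unknown state is a point of $\mathbb R^d$. Suppose that the prior has a positive continuous density, both alternatives are initially in use, the states favoring each form a connected set, and signals vary smoothly with the state and can overturn the prior. If (a) each agent samples two others, and (b) some bounded statistic of the signal in a mixed sample has a mean with the sign of the payoff difference, then in continuous time every equilibrium converges to efficiency. Signals may be bounded and need not be ordered, and reports of bounded payoffs always satisfy (b). For finite signals satisfying a richness condition, (b) is also necessary. It is the hyperplane condition under which large elections can aggregate information. The proof is isoperimetric: a wrong herd has a boundary in the state space, and samples of two cannot sharpen that boundary fast enough to stop it from moving. In discrete time the long-run loss vanishes with the period length. In continuous time, efficiency extends to every sample size above one if the state lies in a bounded interval, signals are bounded and have strictly monotone likelihood ratios, and initial popularity is a smooth nondecreasing function of the state.

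*JEL classification:* C72; D83

*Keywords:* Social learning; Word-of-mouth; Herding; Information aggregation

## 1. Introduction

This paper asks whether word of mouth can lead a rational population to the better of two alternatives when there are many things about them that nobody knows.

Think of a homeowner choosing between two heating systems. They may differ in running costs, in how often they break down, and in how expensive the breakdowns are. She asks two acquaintances what they installed and how it has worked out. Their experiences say little about any of these unknowns. Their choices may say more, since they too asked around. She decides, and later someone asks her.

Will such a population settle on the better system? Or will it do so only when the facts are close to what people expected?

Banerjee and Fudenberg (2004) answer this question for two possible states of the world. If agents sample at least two predecessors, and signals can overturn the prior, the population converges to the efficient choice. Signals need not be very strong, because some agents always draw a divided sample and then consult their own evidence.

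With more states this reasoning breaks down. A divided sample indicates a state in which opinion is slow to settle, and the agent reads her evidence in the way that suits such states. If this reading drives the population quickly to the wrong choice in some other state, that state generates few divided samples and receives even less attention later. Section 4.1 gives an example with four states in which the mistake is permanent, although every agent sees an unbiased estimate of the payoff difference.

The main result, Theorem 1, is that with samples of two such failures require gaps in the set of possible states. Let the prior have a positive density, in any finite dimension, and let the states favoring each alternative form a connected set. Let signals be smooth in the state and able to overturn the prior. Then in continuous time every equilibrium is efficient, provided that a hyperplane separates the signal distributions of the states favoring $a$ from those of the states favoring $b$. Reports of realized payoffs satisfy this *separation* condition if payoffs are bounded or have additive noise with a fixed distribution. For rich finite signals, separation is also necessary (Theorem 2).

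The idea is to compare what the population does in nearby states. If it herds on $a$ in one state and on $b$ in another, then in some band of states between them it is divided. With samples of two, this band has width at least of order $1/t$ at date $t$, whatever strategies are used. If the band runs through states in which one alternative is strictly better, new agents can outperform their predecessors by an amount proportional to its width. Since $\int^\infty dt/t$ diverges and payoffs cannot improve without bound, the band cannot stay there.

Under additional regularity the same argument shows that convergence is polynomial in time (Theorem 3). With larger samples the band can narrow exponentially fast, and Theorem 1 is false as stated. A different argument proves efficiency for every $N\geq2$ when the state is a real quality difference and the signals and initial popularity are monotone in it (Theorem 4).

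## 2. The model

There is a unit mass of agents, each using $a$ or $b$. The expected payoff of $a$ minus that of $b$ is $\Delta(\theta)$. The unknown $\theta$ lies in an open set $\Theta\subset\mathbb R^d$ and has a continuous, strictly positive prior density $p$. The function $\Delta$ is continuous, $E|\Delta|<\infty$, and $\Delta\neq0$ almost surely. The sets
$$\Theta_a=\{\Delta>0\},\qquad \Theta_b=\{\Delta<0\}$$
are both nonempty.

The initial share of $a$-users is a random variable $X\in(0,1)$. Its joint distribution with $\theta$ is arbitrary, except that $X$ is bounded away from 0 and 1 when $\theta$ is confined to a compact subset of $\Theta$.

A new agent knows the date and draws $N$ members of the population independently. If the current share of $a$ is $x$, she finds $k$ users of $a$ with probability
$$\mu_k(x)=\binom Nk x^k(1-x)^{N-k}.$$
She also sees a signal $s$, with positive density $f_k(s\mid\theta)$ relative to a $\sigma$-finite measure $ds$ on a Borel subset $S$ of a Euclidean space. She then makes a permanent choice.

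Signals are smooth in the following sense. The map $\theta\mapsto f_k(\cdot\mid\theta)$ is continuously differentiable into $L^1(S)$, and on each compact subset of $\Theta$ there is a constant $\ell$ such that
$$\int \exp\Big(\frac{|\nabla_\theta f_k|}{\ell f_k}\Big)f_k\,ds\leq e. \tag{2.1}$$
This holds for finite signals with positive, continuously differentiable probabilities. It also holds for normal signals with continuously differentiable mean and positive variance. Signals are called *bounded* if $f_k(s\mid\theta)\leq r f_k(s\mid\theta')$ for some constant $r$ and all $k,s,\theta,\theta'$.

A strategy is a measurable function $\sigma_t(k,s)$, the probability of choosing $a$. Put
$$\phi_k(\theta,t)=\int\sigma_t(k,s)f_k(s\mid\theta)\,ds,\qquad F_t(x,\theta)=\sum_k\mu_k(x)\phi_k(\theta,t).$$
Jensen's inequality, applied to (2.1) under the density $\sigma_tf_k/\phi_k$, gives
$$|\nabla\phi_k|\leq\ell\,\phi_k\log(e/\phi_k)\leq\ell, \tag{2.2}$$
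where $0\log(e/0)=0$. The same bound holds with $1-\phi_k$ in place of $\phi_k$.

Agents are replaced at rate 1. In continuous time the share $x_t=x_t(\theta,X)$ solves
$$\dot x_t=F_t(x_t,\theta)-x_t,\qquad x_0=X. \tag{2.3}$$
In discrete time, with period length $\gamma\in(0,1]$, it solves
$$x_{t+\gamma}=x_t+\gamma\,[F_t(x_t,\theta)-x_t],\qquad t=0,\gamma,2\gamma,\dots \tag{2.4}$$
The latter is Banerjee and Fudenberg's equation of motion. Continuous time is denoted by $\gamma=0$, with $1/\gamma=\infty$.

A strategy is an *equilibrium* if, outside a null set, it chooses $a$ when
$$M_t(k,s)=E[\Delta\,\mu_k(x_t)f_k(s\mid\theta)]$$
is positive and $b$ when it is negative. Appendix A shows that equilibria exist.

**Definition.** The *loss* at date $t$ is $L(t)=E\big[|\Delta|\,|x_t-\mathbf 1_{\Theta_a}|\big]$. An equilibrium is *efficient* if $L(t)\to0$.

The preceding assumptions are maintained throughout. The next three are invoked by name.

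**Definition.** *Connectedness* holds if $\Theta_a$ and $\Theta_b$ are each connected.

**Definition.** *Separation* holds if there is a measurable $g:S\to[-1,1]$ such that
$$G(\theta)=\int g(s)f_1(s\mid\theta)\,ds$$
is positive on $\Theta_a$ and negative on $\Theta_b$.

For example, suppose a sample containing both alternatives reveals a realized payoff from each, $s^a$ and $s^b$. If payoffs are bounded, a multiple of $s^a-s^b$ serves as $g$, however their distributions depend on $\theta$. If $s^a-s^b=\Delta+\nu$, where the law of the noise $\nu$ does not depend on $\theta$, take $g=\frac12[\tanh(s^a-s^b)-E\tanh\nu]$.

**Definition.** *Minimal informativeness* holds if there are sets of signals $S'$ and $S''$ with
$$E\Big[\Delta\int_{S'}f_N\,ds\Big]<0<E\Big[\Delta\int_{S''}f_0\,ds\Big].$$

This is a version of Banerjee and Fudenberg's condition of the same name. An agent who regarded a unanimous sample as uninformative would sometimes go against it. Some such condition is needed: if no signal can overturn the prior and $X$ is independent of $\theta$, learning need never begin.

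## 3. Samples of two

### 3.1. Some preliminaries

A *profile* is a $[0,1]$-valued function of $(\theta,X)$. Distances between profiles are measured by $\|x-x'\|=E[|\Delta||x-x'|]$. A *corner* is a profile that equals a constant in $\{0,1\}$ on each of $\Theta_a$ and $\Theta_b$. There are four corners, and $\mathbf 1_{\Theta_a}$ is the efficient one.

The *gain* at a profile $x$ is the amount by which an optimizing newcomer outperforms the population:
$$\Gamma(x)=\max_\sigma E\Big[\Delta\Big(\sum_k\mu_k(x)\phi_k-x\Big)\Big].$$
In equilibrium $\dot L=-\Gamma(x_t)$ almost everywhere in continuous time, and $L(t+\gamma)=L(t)-\gamma\Gamma(x_t)$ in discrete time.

**Lemma 1.** *Let $N\geq2$.*

(a) *$\Gamma\geq0$, so the loss is nonincreasing in equilibrium.*

(b) *Under separation, $\Gamma(x)\geq E[\Delta G\,x(1-x)^{N-1}]$.*

(c) *$|\Gamma(x)-\Gamma(x')|\leq(N+1)\|x-x'\|$.*

(d) *Under minimal informativeness, there is $\kappa>0$ such that $\Gamma\geq\kappa$ at the three inefficient corners.*

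**Proof.** The rule $\sigma(k,s)=k/N$ gives $F=x$, which proves (a). Changing it at $k=1$ to $(1+g(s))/N$ gives $F=x+Gx(1-x)^{N-1}$, which proves (b). Part (c) holds because $|\partial F/\partial x|\leq N$ under every rule.

For (d), if everyone uses $a$ in every state, a newcomer gains by choosing $b$ on $S'$. If everyone uses $b$, she gains by choosing $a$ on $S''$. At the corner $\mathbf 1_{\Theta_b}$ she gains by always choosing $b$. □

For the rest of Section 3, $N=2$. Given a strategy, let $\xi_t(\theta)$ be the solution of (2.3) or (2.4) that starts at $1/2$. This reference path is continuously differentiable in $\theta$. Write $\operatorname{logit}x=\log(x/(1-x))$.

**Lemma 2.** *For every strategy, every $\gamma\in[0,1/3]$, and every date $t\leq1/\gamma$,*

(a) *$|\operatorname{logit}x_t-\operatorname{logit}\xi_t|\leq3|\operatorname{logit}X|$;*

(b) *$|\nabla\operatorname{logit}\xi_t|\leq25\,\ell\,(1+t)$ wherever (2.1) holds with constant $\ell$.*

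**Proof.** The case $\gamma>0$ is in Appendix A. For $\gamma=0$, put
$$u=\phi_0,\qquad m=2\phi_1-1,\qquad v=1-\phi_2.$$
Then $\dot x=u(1-x)^2+mx(1-x)-vx^2$, so $z=\operatorname{logit}x$ satisfies
$$\dot z=m+ue^{-z}-ve^{z}. \tag{3.1}$$
The right side is nonincreasing in $z$. Hence two solutions for the same $\theta$ never move apart, which gives (a).

For (b), take $z=\operatorname{logit}\xi_t$ and let $w=\partial z$ be its derivative in a unit direction of $\theta$. Then $w_0=0$ and
$$\dot w=\partial m+e^{-z}(\partial u-uw)-e^z(\partial v+vw).$$
For $W\geq0$ and $y\in[0,1]$,
$$y\,[\log(e/y)-W]\leq e^{-W}, \tag{3.2}$$
since the left side is maximized at $y=e^{-W}$. By (2.2) and (3.2), almost everywhere,
$$\frac{d|w|}{dt}\leq2\ell+2\ell\,e^{|z|-|w|/\ell}.$$
Both $\xi_t$ and $1-\xi_t$ are at least $e^{-t}/2$, so $|z|\leq1+t$. Thus $|w|$ grows at rate at most $4\ell$ whenever $|w|\geq\ell(1+t)$. It follows that $|w|\leq\ell(1+4t)$. □

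The next lemma is the isoperimetric step. On a connected set of states, either nearly everyone does the same thing throughout, or disagreement is at least of order $1/t$.

**Lemma 3.** *Let $D$ be a connected union of finitely many open balls, with closure in $\Theta$. There is a constant $C$ such that, for every strategy, every $\gamma\in[0,1/3]$, and every date $t\leq1/\gamma$,*
$$\min_{i\in\{0,1\}}\int_D|\xi_t-i|\,d\theta\leq C(1+t)\int_D\xi_t(1-\xi_t)\,d\theta.$$

**Proof.** The $L^1$ Poincaré inequality states that
$$\int_D|h-\bar h|\leq C_D\int_D|\nabla h|$$
for continuously differentiable $h$, where $\bar h$ is the average of $h$ on $D$. It holds on balls (Evans, 2010, Section 5.8.1). If it holds on two overlapping open sets it holds on their union, because integrating over the overlap bounds the difference between the two averages. Hence it holds on $D$.

The function $y(1-y)$ is 1-Lipschitz on $[0,1]$, so
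$$\min_i\int_D|\xi_t-i|\leq2|D|\,\bar\xi_t(1-\bar\xi_t)\leq2\int_D\xi_t(1-\xi_t)+2C_D\int_D|\nabla\xi_t|.$$
By Lemma 2(b), $|\nabla\xi_t|\leq25\ell(1+t)\,\xi_t(1-\xi_t)$. □

### 3.2. Convergence to efficiency

**Theorem 1.** *Assume $N=2$, connectedness, separation, and minimal informativeness. For every $\varepsilon>0$ there is a $T$ such that every equilibrium with period length $\gamma\in[0,1/T]$ has $L(t)\leq\varepsilon$ at all dates $t\geq T$. In particular, in continuous time every equilibrium is efficient.*

**Proof.** We may take $\varepsilon\leq\kappa/6$. Consider an equilibrium with $\gamma\leq1/3$ and a date $t\leq1/\gamma$. The constants below depend only on $\varepsilon$ and the primitives, and not on $\gamma$, $t$, or the equilibrium.

By connectedness, there are connected finite unions of balls $D_a$ and $D_b$, with closures in $\Theta_a$ and $\Theta_b$ respectively, such that
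$$E[|\Delta|;\ \theta\notin D_a\cup D_b]\leq\varepsilon/2.$$
Let $D$ be either of them. On $D$, the function $p|\Delta|$ is bounded and $p\Delta G$ is bounded away from zero. By Lemma 2(a), the ratios $x_t/\xi_t$ and $(1-x_t)/(1-\xi_t)$ are bounded above and away from zero. So Lemma 3 supplies an $i\in\{0,1\}$ with
$$E[|\Delta||x_t-i|;\ \theta\in D]\leq C(1+t)\,E[\Delta G\,x_t(1-x_t);\ \theta\in D].$$
Add the inequalities for $D_a$ and $D_b$, and use Lemma 1(b) and $\Delta G\geq0$. This gives a corner $\chi$, possibly depending on $t$, such that
$$\|x_t-\chi\|\leq\varepsilon/2+C(1+t)\Gamma(x_t). \tag{3.3}$$

Suppose $L(t)>\varepsilon$. If $\|x_t-\chi\|>\varepsilon$, then (3.3) gives $\Gamma(x_t)\geq\varepsilon/(2C(1+t))$. If $\|x_t-\chi\|\leq\varepsilon$, then $\chi$ is an inefficient corner, and parts (c) and (d) of Lemma 1 give $\Gamma(x_t)\geq\kappa-3\varepsilon\geq\kappa/2$. Thus there is $c>0$ such that
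$$L(t)>\varepsilon\quad\Longrightarrow\quad\Gamma(x_t)\geq\frac c{1+t}.$$

Choose $T\geq3$ with $c\log(1+T)>E|\Delta|$, and let $\gamma\leq1/T$. If the loss exceeded $\varepsilon$ at every date before $T$, then integrating or summing the last inequality would show that it falls by at least $c\log(1+T)$. This is impossible, since $0\leq L\leq E|\Delta|$. So the loss is at most $\varepsilon$ at some date before $T$, and by Lemma 1(a) at all later dates. □

**Remark.** The agents need not use the statistic $g$. Their optimal rule may move the population the wrong way in many states for a long time. The statistic only provides a lower bound on what they gain on average.

### 3.3. The necessity of separation

**Definition.** A finite signal is *rich* if the map $\theta\mapsto f_1(\cdot\mid\theta)$ sends open sets to relatively open subsets of the affine hull of its range.

The leading case is the one in which the unknown state is the signal distribution itself.

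**Theorem 2.** *Assume $N=2$, continuous time, connectedness, minimal informativeness, and a rich finite signal. The following are equivalent:*

(a) *some equilibrium is efficient;*

(b) *every equilibrium is efficient;*

(c) *separation holds.*

**Proof.** Theorem 1 shows that (c) implies (b), and existence shows that (b) implies (a). Suppose an equilibrium is efficient. For each of the finitely many signals,
$$M_t(2,s)\to E[\Delta^+f_2(s\mid\theta)]>0,\qquad M_t(0,s)\to-E[\Delta^-f_0(s\mid\theta)]<0.$$
So after some date $T$, agents copy unanimous samples. Then $u=v=0$ in (3.1), and
$$\operatorname{logit}x_t=\operatorname{logit}x_T+G_t(\theta),\qquad G_t(\theta)=\sum_sf_1(s\mid\theta)\int_T^t(2\sigma_\tau(1,s)-1)\,d\tau.$$
Since $\operatorname{logit}x_T$ is finite, efficiency implies that $\operatorname{sign}(\Delta)G_t\to\infty$ in probability, and hence almost surely along a subsequence.

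The functions $G_t$ lie in the finite-dimensional space spanned by the $f_1(s\mid\cdot)$. Normalize them to have norm one and pass to a further subsequence. The limit is a nonzero function $G=\sum_sg(s)f_1(s\mid\cdot)$ with $\Delta G\geq0$ almost surely. By continuity, $G\geq0$ on $\Theta_a$ and $G\leq0$ on $\Theta_b$.

In particular $G$ is not constant, so by richness it has no local extremum. It therefore has no zero in the open sets $\Theta_a$ and $\Theta_b$. Rescaling $g$ gives (c). □

For example, let $\theta$ range over the interior of the simplex of distributions on three signals, and suppose minimal informativeness holds. If a line divides $\Theta_a$ from $\Theta_b$, every equilibrium is efficient. If a circle in the interior divides them, none is. In both cases the signals, if pooled, would reveal the state.

### 3.4. The speed of learning

**Theorem 3.** *In addition to the hypotheses of Theorem 1, suppose that $\Theta$ is bounded and convex, $\Delta$ is affine, $p$ is bounded above and away from zero, and $|G|\geq c_0|\Delta|$ for some $c_0>0$. Suppose also that the constant $\ell$ and the bounds on $X$ are uniform on $\Theta$. Then there are $b_0,c>0$ such that every equilibrium with $\gamma\in[0,1/3]$ satisfies*
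$$L(t)\leq L(0)\,\big(1+\min\{t,1/\gamma\}\big)^{-b_0},$$
*and every continuous-time equilibrium satisfies $L(t)\geq c(1+t)^{-2}$.*

**Proof.** See Appendix A. □

In the discrete-time model, the long-run loss is therefore at most $L(0)\gamma^{b_0}$.

## 4. Gaps and larger samples

Time is continuous throughout this section.

### 4.1. Gaps in the set of states

Connectedness cannot be dropped from Theorem 1. Let $N=2$, and let the signal take values in $\{-10,-1,1,10\}$, with mean $\Delta$ and a distribution that does not depend on the sample. Consider the following two states.

| State | $f(-10)$ | $f(-1)$ | $f(1)$ | $f(10)$ | $\Delta$ | Prior |
|---|---|---|---|---|---|---|
| Common | 0.2 | 0.2 | 0.3 | 0.3 | 1.1 | 0.49 |
| Rare | 0.1 | 0.6 | 0.1 | 0.2 | 0.5 | 0.01 |

There are two more states, their mirror images under $s\mapsto-s$. Let $X$ be the probability that $s>0$. To fit Section 2, replace each state by a separate interval on which nothing varies. Separation and minimal informativeness both hold.

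Suppose agents copy unanimous samples and otherwise follow the sign of $s$. By (3.1), the shares in the two listed states satisfy
$$\operatorname{logit}x_t^C=\operatorname{logit}0.6+0.2t,\qquad\operatorname{logit}x_t^R=\operatorname{logit}0.3-0.4t.$$
The two common states contribute at least
$$(0.49)(1.1)\,[(0.36)(0.2)-(0.16)(0.3)]>0.012$$
to $M_t(2,s)$, and the rare states subtract at most $0.01$. For $s>0$, the common states contribute more than $0.05\,\mu_1(x_t^C)$ to $M_t(1,s)$, and the rare states subtract at most $0.01\,\mu_1(x_t^R)\leq0.01\,\mu_1(x_t^C)$. The remaining cases are symmetric. So this strategy is an equilibrium, and in the rare states the population converges to the wrong alternative.

Now let $\theta$ range over all strictly positive distributions on the four signals, keeping the definitions of $\Delta$ and $X$. Replace the prior by a positive continuous density that approximates it. For every sufficiently close approximation in the weak topology, Theorem 1 applies and the wrong herds disappear.

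### 4.2. A failure with larger samples

Theorem 1 is false for each $N\geq3$. Take any environment with bounded signals. Let $X\in\{\delta,1-\delta\}$, and let the initial leader be the better alternative with probability $\pi<1$, whatever $\theta$ is. Let $y_t$ be the share of the alternative that starts behind. Always $y_t\geq\delta e^{-t}$.

Take $\delta$ small, and suppose that $y_t\leq2\delta e^{-t}$ in all states. For $k\in\{0,1\}$ we have $N-k>k$, and comparing the terms of $M_t(k,s)$ shows that it is negative provided
$$\tfrac12\pi E\Delta^->r\,[2(1-\pi)+2^N\delta]\,E\Delta^+.$$
This inequality and its mirror image hold when $\pi$ is near 1 and $\delta$ is small. Agents who see at most one dissenter then follow the majority, so $\dot y\leq-y+N^2y^2$. This gives $y_t\leq\delta e^{-t}\exp(2N^2\delta)$, which for small $\delta$ is strictly inside the supposed bound. The bound therefore holds forever, and in every equilibrium the loss converges to $(1-\pi)E|\Delta|>0$.

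### 4.3. Ordered states

There is nevertheless a positive result for all sample sizes when the state is the quality difference and determines the initial popularity.

**Theorem 4.** *Let $\Theta$ be a bounded open interval containing 0, with $\Delta(\theta)=\theta$. Assume minimal informativeness and the following.*

(a) *The signal is real-valued and not almost surely constant. For each $k$, the derivative $\partial_\theta\log f_k$ is uniformly bounded, and $f_k(s'\mid\theta)/f_k(s\mid\theta)$ is strictly increasing in $\theta$ whenever $s'>s$.*

(b) *$X$ is a nondecreasing function of $\theta$, bounded away from 0 and 1, with a bounded continuous derivative.*

*Then for every $N\geq2$, every continuous-time equilibrium is efficient.*

**Proof.** See Appendix A. □

The proof first shows that the population converges to $a$ exactly when $\theta$ exceeds some threshold. Suppose the threshold is too high. Then in the states where $b$ is better, samples with $k$ users of $a$ disappear at rate $e^{-kt}$. If $k$ such users suffice to convince a newcomer, the band of divided states around the threshold narrows more slowly than $e^{-(k-1)t}$. Samples with $k-1$ users of $a$ then come mainly from states where $a$ is better, so $k-1$ users eventually suffice as well. In the end a single user is convincing, and the wrong herd cannot survive.

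## 5. Related work

The closest paper is Banerjee and Fudenberg (2004). The model, the informativeness condition, and the imitation argument in Lemma 1(a) are theirs. Their payoff difference takes two values, and their global efficiency theorem for proportional sampling assumes that it determines the initial popularity. That theorem holds in discrete time for every $N\geq2$, so the results here do not contain it. The limit in Section 4.2 is an inefficient stationary point of the kind described in their Theorem 2.

Their method is to show that the efficient point is the only stationary point. With a continuum of states and bounded signals, that is false. Any profile with values in $\{0,1\}$ that is close enough to the efficient one is stationary, because all samples are unanimous and persuasive. The task here is to show that none of these profiles is approached. Later work on learning from samples, including Monzón and Rapp (2014), Wolitzky (2018), and Smith and Sørensen (2020), also centers on two payoff states.

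The comparison rule in Lemma 1(b) is a form of Schlag's (1998) proportional imitation. A population that actually used this rule would move toward the better alternative in every state. A Bayesian population does at least as well in the short run on average, but Section 4.1 shows that it can sacrifice some states permanently.

In the sequential models of Banerjee (1992) and Bikhchandani et al. (1992), bounded signals produce wrong herds. Smith and Sørensen (2000) show that unbounded beliefs remove them. Acemoglu et al. (2011) extend this to networks, and also give networks that learn a binary state from bounded signals. For many states, Arieli and Mueller-Frank (2021) use totally unbounded beliefs. Kartik et al. (2024) weaken this to excludability, which asks that a single signal can make an agent arbitrarily confident that one action is better than another. Both conditions rule out bounded signals, whereas separation constrains only the mean of one statistic. Chen (2026) is a recent study of sequential herding with multiple states. Lee (1993) and Vives (1993) obtain learning about many states from rich action spaces. Here each action conveys one bit.

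The separation condition is not new. It is the two-alternative form of the condition with which Barelli et al. (2022) characterize when large common-interest elections can aggregate information. If each voter supports $a$ with probability $(1+g(s))/2$, its vote share tends to $(1+G(\theta))/2$. Siga and Mihm (2021) find a related condition for competitive markets. Theorem 2 shows that, under its hypotheses, the same geometry governs a population in which nobody counts votes and each agent consults only two others. Moreover, the conclusion holds in every equilibrium.

On the technical side, Lemma 2(a) in continuous time is an instance of the nonexpansion of Hilbert's projective metric under positive linear maps (Birkhoff, 1957). Inequality (A.1) below is a weighted Poincaré inequality of the type studied by Boas and Straube (1988). The linear formula for the log odds in Section 3.3 resembles boosting with a sigmoid loss (Mason et al., 2000), with states in the role of training examples.

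## 6. Concluding remarks

A finite set of states is usually adopted as a simplification. In word-of-mouth learning it can determine the answer. It allows the population to be nearly unanimous in every state while being wrong in some, and then almost nobody encounters the disagreement that would correct the mistake. When the states are connected and samples have size two, enough disagreement survives to remove the error.

Three limitations remain. Exact efficiency is proved only in continuous time; for a fixed period length the results give a bound on the loss. There are only two alternatives, and Lemma 2 relies on this. Finally, Theorem 4 and the example of Section 4.2 leave open what happens with three or more observations when signals are unordered but initial popularity is a known smooth function of the state.

## Appendix A

**Existence of equilibrium.** In discrete time, choose a best response at each date in turn. For continuous time, take such equilibria with $\gamma_n\to0$. Extend their strategies $\sigma^n$ and their functions $M^n$ to be constant within periods, and interpolate the shares $x^n$ linearly.

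Along a subsequence, $\sigma^n$ converges weak-* in $L^\infty$ to a strategy $\sigma$. For each $(\theta,X)$ the paths $x^n$ are 1-Lipschitz, and any locally uniform limit point solves (2.3) under $\sigma$. That solution is unique, so the paths converge. By dominated convergence, $M^n\to M$ in $L^1$ on bounded time intervals. The optimality condition $\int\sigma^nM^n=\int(M^n)^+$ therefore passes to the limit. □

**Proof of Lemma 2 in discrete time.** Use $u,m,v$ as in the text, and put $R=e^z$. Equation (2.4) becomes $z'=\log P-\log Q$, where
$$P=(1-\gamma v)R^2+(1+\gamma m)R+\gamma u,\qquad Q=\gamma vR^2+(1-\gamma m)R+(1-\gamma u).$$
Let $p_j$ and $q_j$ be the fractions of $P$ and $Q$ contributed by their terms in $R^j$. Then $\partial z'/\partial z=p_2+q_0-p_0-q_2$, and
$$p_2+q_0\leq\frac R{R+1+\gamma m}+\frac1{1+(1-\gamma m)R}=1+\frac{\gamma^2m^2R}{(R+1+\gamma m)(1+(1-\gamma m)R)}\leq1+\gamma^2.$$
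The map (2.4) is nondecreasing in $x$ when $\gamma\leq1/3$. Hence
$$0\leq\partial z'/\partial z\leq1+\gamma^2-p_0-q_2.$$
Since $(1+\gamma^2)^{t/\gamma}\leq e$ for $t\leq1/\gamma$, part (a) follows.

Holding $z$ fixed, (2.2) gives
$$|\nabla\log P|\leq3\gamma\ell+\ell p_0\log(e/u),\qquad|\nabla\log Q|\leq3\gamma\ell+\ell q_2\log(e/v).$$
Also $p_0\leq\frac32\gamma u/R$ and $q_2\leq\frac32\gamma vR$. So if $|\nabla z_t|\leq\ell W$ on the reference path, then by (3.2),
$$\begin{aligned}|\nabla z_{t+\gamma}|/\ell&\leq(1+\gamma^2)W+6\gamma+p_0[\log(e/u)-W]+q_2[\log(e/v)-W]\\&\leq(1+\gamma^2)W+6\gamma+3\gamma e^{|z_t|-W}.\end{aligned}$$
Both $\xi_t$ and $1-\xi_t$ are at least $(1-\gamma)^{t/\gamma}/2$, so $|z_t|\leq1+2t$.

Define $W_0=1$ and $W_{t+\gamma}=(1+\gamma^2)W_t+9\gamma$. Then $W_t\geq1+9t\geq|z_t|$, and induction gives $|\nabla z_t|\leq\ell W_t$. For $t\leq1/\gamma$ we have $W_t\leq e(1+9t)\leq25(1+t)$. □

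**Proof of Theorem 3.** The set $\Theta_a$ is convex. Let $R$ be its diameter, and fix a ball $K$ with closure inside it. For $\theta\in\Theta_a$, $y\in K$, and $\lambda\in(0,1)$, put $\zeta=(1-\lambda)\theta+\lambda y$. Since $\Delta$ is affine and bounded away from zero on $K$,
$$|\zeta-\theta|\leq\lambda R,\qquad\lambda\leq C\Delta(\zeta),\qquad\Delta(\theta)\leq C\Delta(\zeta).$$
Multiply the inequality $|\xi_t(\theta)-\xi_t(y)|\leq R\int_0^1|\nabla\xi_t(\zeta)|\,d\lambda$ by $\Delta(\theta)$, integrate over $\theta$ and $y$, and substitute $\zeta$ for $y$. The Jacobian is $\lambda^{-d}$. For fixed $\zeta$ and $\lambda$, the point $\theta$ ranges over a set of volume at most $C\lambda^d$. For fixed $\zeta$, the variable $\lambda$ ranges over an interval of length at most $C\Delta(\zeta)$. Therefore
$$\int_{\Theta_a}\int_K\Delta(\theta)\,|\xi_t(\theta)-\xi_t(y)|\,dy\,d\theta\leq C\int_{\Theta_a}\Delta^2|\nabla\xi_t|. \tag{A.1}$$

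Let $t\leq1/\gamma$. Combining (A.1) with Lemma 2(b), and with Lemma 3 applied to $K$, gives
$$\min_{i\in\{0,1\}}\int_{\Theta_a}\Delta\,|\xi_t-i|\leq C(1+t)\int_{\Theta_a}\Delta^2\xi_t(1-\xi_t).$$
The same argument applies to $\Theta_b$. By Lemmas 1(b) and 2(a), some corner $\chi$ satisfies
$$\|x_t-\chi\|\leq C(1+t)\Gamma(x_t).$$
If $\chi$ is efficient, the left side is $L(t)$. Otherwise $\kappa\leq\Gamma(x_t)+3\|x_t-\chi\|\leq C'(1+t)\Gamma(x_t)$. Since $L\leq E|\Delta|$, in both cases $\Gamma(x_t)\geq b_0L(t)/(1+t)$ for a constant $b_0>0$.

Integration gives the upper bound in continuous time. In discrete time, use $1-b_0h\leq(1+h)^{-b_0}$ with $h=\gamma/(1+t)$, and use monotonicity of $L$ after date $1/\gamma$.

For the lower bound, fix a ball in $\Theta$ centered on the hyperplane $\Delta=0$. Pair each $\theta$ in the ball satisfying $0<\Delta(\theta)<1/(1+t)$ with its reflection $\theta'$ in that hyperplane. By Lemma 2(b), the two values of $\operatorname{logit}\xi_t$ differ by a bounded amount. Hence $1-\xi_t(\theta)+\xi_t(\theta')$ is bounded away from zero. Multiply by $\Delta(\theta)$, integrate, and apply Lemma 2(a). □

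**Proof of Theorem 4.** The signals are bounded, say by $r$. By the likelihood ratio assumption, the mean of $\tanh s$ under $f_1$ is strictly increasing in $\theta$, so separation holds. Theorem 1 then covers $N=2$, and we take $N\geq3$. Below, "late" means at almost every date after some finite date.

*Step 1: convergence to a threshold.* The ratio $f_k(s\mid\theta)/f_k(s\mid0)$ is strictly increasing in $s$ for $\theta>0$ and strictly decreasing for $\theta<0$. Hence $M_t(k,s)/f_k(s\mid0)$ is strictly increasing in $s$, and agents use cutoff rules, possibly randomizing at the cutoff. Each $\phi_k$ is therefore nondecreasing in $\theta$. By comparison of solutions of (2.3), so is $x_t$.

The function $t\mapsto\Gamma(x_t)$ is nonnegative, integrable, and Lipschitz, so it tends to zero. Monotone profiles form a compact set under $\|\cdot\|$. By Lemma 1, every limit point of $x_t$ has zero gain, and so equals $\mathbf 1\{\theta>\theta^*\}$ for some $\theta^*\in\Theta$. All limit points have the same loss, which leaves at most two values of $\theta^*$. The set of limit points is connected, so there is only one. By monotonicity, $x_t(\theta)\to\mathbf 1\{\theta>\theta^*\}$ for every $\theta\neq\theta^*$.

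It remains to show that $\theta^*=0$. By symmetry it suffices to rule out $\theta^*>0$.

*Step 2: the dynamics below the threshold.* Put $\theta_1=\theta^*/4$, and let $\theta_2\in(\theta^*/2,\theta^*)$, to be chosen shortly. The share $y=x_t(\theta_2)$ tends to zero. It is integrable over time by Lemma 1(b), because at late dates $x_t(1-x_t)^{N-1}\geq y/2$ on $[\theta_2,(\theta_2+\theta^*)/2]$. Define
$$A=\int_0^{\theta_2}\theta p\,x_t\,d\theta,\qquad B=\int_{\theta<0}|\theta|p\,x_t\,d\theta.$$
Let $\alpha$ and $\beta$ be the averages of $\phi_1$ weighted by these two integrands. Let $f^A$ and $f^B$ be the corresponding averages of $f_1$. Define $A_0$ and $B_0$ like $A$ and $B$, with $(1-x_t)^N\phi_0$ in place of $x_t$. By (2.3),
$$\dot A=A_0+(N\alpha-1+O(y))A,\qquad\dot B=B_0+(N\beta-1+O(y))B. \tag{A.2}$$

There is $c\in(0,1)$, independent of $\theta_2$, such that at late dates
$$\alpha-\beta\geq c\beta(1-\beta), \tag{A.3}$$
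$$(1-\alpha)A\leq(1+O(y))(1-\beta)B, \tag{A.4}$$
$$A\geq(1-c)B\ \Longrightarrow\ \beta\geq c. \tag{A.5}$$

To prove (A.3), vary the cutoff. By the likelihood ratio assumption, $\phi_1(\theta_1)$ is a concave function of $\phi_1(0)$ that lies strictly above the diagonal on $(0,1)$. So $\phi_1(\theta_1)-\phi_1(0)$ is at least a positive constant times $\phi_1(0)(1-\phi_1(0))$. Since $x_t$ is nondecreasing, at least a fixed fraction of the weight in $A$ lies above $\theta_1$. Finally, $\beta\leq\phi_1(0)$ and $1-\beta\leq r(1-\phi_1(0))$. This proves (A.3), for every cutoff rule.

For the other two claims, put
$$H(s)=(1-y)^{N-1}Af^A(s)-Bf^B(s)\leq M_t(1,s)/N.$$
Every signal with $H>0$ leads to $a$. Integrating $H$ against $1-\sigma_t(1,s)$ gives (A.4). Next, fix an upper set of signals with probability strictly between 0 and 1. By (A.3) for that cutoff, its probability under $f^A$ exceeds its probability under $f^B$ by a fixed amount. So if $A\geq(1-c)B$ with $c$ small, then at late dates $\int H^+$ is at least a fixed multiple of $A$. Since $\int H^+\leq\alpha A\leq r\beta A$, (A.5) follows after reducing $c$ if necessary.

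Set $\eta=c^2/10$. Optimality after a sample with $k=0$ implies
$$B_0\leq A_0+\int_{\theta>\theta_2}\theta p\,(1-x_t)^N\phi_0\,d\theta.$$
The function $\phi_0$ varies across states by a factor of at most $r$, and $x_t\to\mathbf 1\{\theta>\theta^*\}$. We can therefore fix $\theta_2$ so close to $\theta^*$ that $A_0\geq(1-\eta)B_0$ at late dates. The ratio $q=A/B$ then satisfies
$$\frac d{dt}\log q\geq\frac{B_0}B\Big(\frac{1-\eta}q-1\Big)+c\beta(1-\beta)-O(y). \tag{A.6}$$

*Step 3: $q<1-2\eta$ at late dates.* Suppose not. While $q\leq1-\eta$, (A.6) allows $\log q$ to fall only at an integrable rate. Hence $q\geq1-3\eta$ at all late dates. Put
$$Y=A-(1-4\eta)B,\qquad Z=\alpha A-(1-4\eta)\beta B.$$
Then $Y\geq\eta A$ and $B\leq2A$. By (A.3) and (A.5),
$$Z=\beta Y+(\alpha-\beta)A\geq cY+c^2(1-\beta)A.$$
By (A.4), $Z-Y\geq-10\eta(1-\beta)A$ at late dates. Adding gives $2Z-Y\geq cY$. Since $Z\geq0$, (A.2) yields
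$$\dot Y\geq NZ-Y-O(y)A\geq(c\eta-O(y))A>0.$$
This contradicts $0<Y\leq A\to0$.

*Step 4: users of $a$ disappear at the maximal rate.* By Step 3 and (A.6), $q$ is bounded away from zero and
$$\int^\infty\big[B_0/B+\beta(1-\beta)\big]\,dt<\infty. \tag{A.7}$$
We show that $\beta$ itself is integrable. Let
$$\rho_t(s)=\log\frac{\int_{\theta>0}\theta p\,\mu_1(x_t)f_1(s\mid\theta)\,d\theta}{\int_{\theta<0}|\theta|p\,\mu_1(x_t)f_1(s\mid\theta)\,d\theta},$$
which has the sign of $M_t(1,s)$.

At late dates $\phi_N=1$, since in the limit a sample with $k=N$ occurs only when $\theta>\theta^*>0$. Hence $|\dot x_t|\leq\phi_0+Cx_t(1-x_t)$, and so $|d\mu_1(x_t)/dt|\leq C(\mu_1(x_t)+\phi_0)$. Also $\sup_\theta\phi_0\leq CB_0$. Thus, for fixed $s$, $|\dot\rho_t(s)|\leq C(1+B_0/B)$. By (A.7), $\rho_t(s)$ is uniformly continuous in $t$.

Choose signals $s_1<s_2$ such that $\{s\leq s_1\}$ and $\{s\geq s_2\}$ both have positive probability. At least a fixed fraction of the weight in the numerator of $\rho_t$ lies above $\theta_1$. The strict likelihood ratio assumption therefore gives
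$$\rho_t(s_2)-\rho_t(s_1)\geq2c'$$
at late dates, for some $c'>0$. When $|\rho_t(s_1)+c'|<c'$, low signals lead to $b$ and high signals to $a$, so $\beta(1-\beta)$ is bounded away from zero. By (A.7), such dates have finite total length. Uniform continuity now implies that $\rho_t(s_1)+c'$ eventually has a constant sign.

If that sign were positive, $\beta$ would be bounded away from zero, and (A.7) would make $1-\beta$ integrable. Then (A.2) would give $B\to\infty$, which is impossible. So the sign is negative, $1-\beta$ is bounded away from zero, and $\beta$ is integrable.

By (A.2) and (A.7), $B\leq Ce^{-t}$. Since $x_t(0)\leq CA\leq CB$, we have shown that
$$x_t(\theta)\leq Ce^{-t}\ \text{ for }\theta\leq0,\qquad\int^\infty\sup_\theta(\phi_0+\phi_1)\,dt<\infty. \tag{A.8}$$

*Step 5: unraveling.* Let $J_k(t)=\int_{\theta>0}\theta p\,\mu_k(x_t)\,d\theta$. By (A.8) and bounded signals,
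$$e^{kt}J_k(t)\to\infty\quad\Longrightarrow\quad\phi_k\equiv1\text{ at late dates.} \tag{A.9}$$
Since $1-x_t\geq(1-X)e^{-t}$ and $x_t\to1$ above $\theta^*$, the quantity $J_{N-1}$ is at least a constant times $e^{-t}$. As $N\geq3$, it follows that $\phi_{N-1}=\phi_N=1$ at late dates.

Now let $2\leq k\leq N-1$, and suppose that $\phi_j=1$ for all $j\geq k$ after some date $T$. Put $\delta=1/(2N^2)$, and increase $T$ so that the integral in (A.8) from $T$ onward is less than $\delta$. While $x\leq2\delta$ we have $\sum_{j\geq2}\mu_j(x)\leq x$, and so $\dot x\leq\phi_0+\phi_1$. Thus a path that is at or below $\delta$ after date $T$ never again exceeds $2\delta<1/4$. Consequently, if $x_t(\theta)\geq1/4$, the path for $\theta$ stays above $\delta$ throughout $[T,t]$.

Along such a path, $w=x^{-k}\partial_\theta x$ is nonnegative and satisfies
$$\dot w=\Big(k-1-\frac{kF-xF_x}x\Big)w+x^{-k}F_\theta.$$
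The identity $x\mu_j'=j\mu_j-(j+1)\mu_{j+1}$, with $\mu_{N+1}=0$, gives
$$kF-xF_x=\sum_j\phi_j\big[(k-j)\mu_j+(j+1)\mu_{j+1}\big]\geq k\sum_{j>k}\mu_j\geq\delta^N.$$
Here the terms with $j<k$ are nonnegative, and those with $j\geq k$ sum to $k\sum_{j>k}\mu_j$. Hence $\dot w\leq(k-1-\delta^N)w+C$. Since $\partial_\theta x_T$ is bounded,
$$\partial_\theta x_t\leq Ce^{(k-1-\delta^N)t}\qquad\text{wherever }x_t\geq1/4.$$

At late dates, $x_t$ rises from $1/4$ to $1/2$ on an interval of states near $\theta^*$. By the last bound, this interval has length at least a constant times $e^{-(k-1-\delta^N)t}$. On it, $\theta p\,\mu_{k-1}(x_t)$ is bounded away from zero. Thus $e^{(k-1)t}J_{k-1}(t)\to\infty$, and (A.9) gives $\phi_{k-1}=1$ at late dates.

By induction, $\phi_1=1$ at late dates. This contradicts (A.8), so $\theta^*=0$. □
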